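# Learning Sparse Mixtures with the Optimal Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a mixture with few components from a dictionary amounts to finding a sparse solution of a nonnegative linear system. Bhaskara, Suresh and Zadimoghaddam (2015) showed that if a $k$-sparse solution exists, then $O(k/\epsilon^3)$ columns with relative $\ell_1$ error $\epsilon$ can be found efficiently. They conjectured that the optimal number is $k/\epsilon^2$, up to logarithmic factors. We prove the conjecture in a sharp form: a deterministic greedy algorithm needs only $\lceil 2/(\pi\epsilon^2)\rceil k$ columns, and it is NP-hard to succeed with $(2/(\pi\epsilon^2)-2)k$. The upper bound extends to systems with no exact solution and to signed matrices. We also show that $O(k/\epsilon^2)$ components suffice when the target is seen only through samples. The number of samples is linear in $k$ and logarithmic in the size of the dictionary.

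## 1 Introduction

Mixture models describe a complicated distribution as a combination of simple ones. A mixture with few components is cheaper to store and easier to interpret, so one often wants to select a few components from a large dictionary. If the candidate densities are the columns of a matrix $A$ and the target is $b$, the task is to find a sparse $x\ge0$ with $Ax\approx b$. The natural measure of error is the $\ell_1$ norm, which corresponds to total variation distance.

Most guarantees for sparse approximation depend on the conditioning of the dictionary. For smooth losses, the sparsity of the output grows with a restricted condition number [2, 3, 4], and this growth is conditionally unavoidable [5]. The bounds for greedy likelihood maximization involve the largest log-ratio between two candidate densities [6], which may be infinite.

Bhaskara, Suresh and Zadimoghaddam [1] showed that nonnegativity alone is enough. If $Ax=b$ has a $k$-sparse nonnegative solution, their algorithm reaches relative $\ell_1$ error $\epsilon$ with $O(k/\epsilon^3)$ columns. They proved that order $k\log(1/\epsilon)$ is needed unless P = NP, and that order $k/\epsilon^2$ is needed if a certain planted set cover problem is hard. They conjectured that "the optimal tradeoff is $k/\epsilon^2$, up to factors of $O(\log(1/\epsilon))$". We know of no later improvement to either bound. Foster, Karloff and Thaler [7] proved strong hardness for $0/1$ systems, but at polynomially small relative error, which does not determine the dependence on $\epsilon$.

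This paper settles the conjecture. The answer is governed by a Poisson random variable, as it is for maximum coverage [8], multi-coverage [9] and concave coverage [10], and our reduction uses Feige's gadget [8]. In those problems, a set is either selected or not. Here each selected column carries a weight. The algorithm must therefore compete with weights of unknown and widely varying sizes, and the lower bound must rule out every real weighting of the columns.

Our contributions are as follows.

- We show that reaching error $\epsilon$ with $(2/(\pi\epsilon^2)-2)k$ columns is NP-hard, even if negative weights are allowed. Under a stronger standard assumption, the same bound holds for almost polynomially small $\epsilon$.
- We give a greedy algorithm that uses $\lceil 2/(\pi\epsilon^2)\rceil k$ columns and comes within $\epsilon$ of the best $k$-sparse error. When sparsity is measured in expectation, the upper and lower error curves coincide.
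- For signed matrices, we show that the guarantee degrades by the amount of cancellation in the optimal solution, and that this loss is necessary.
- We learn a $k$-component mixture from any dictionary of $n$ densities, using $O(k/\epsilon^2)$ components and $O(k\epsilon^{-4}\log(n/\epsilon))$ samples.

Complete proofs are in the appendices.

## 2 Problem statement

**Preliminaries.** We write $[n]=\{1,\dots,n\}$. The $j$-th column of $A$ is $A_j$, and $\|x\|_0$ is the number of nonzero entries of $x$. A vector is $k$-sparse if $\|x\|_0\le k$. Inequalities between vectors are entrywise. We let $P_\lambda$ denote a Poisson random variable with mean $\lambda$.

**Problem setting.** The input is a rational matrix $A\in\mathbb R^{m\times n}$, a nonzero rational vector $b\in\mathbb R^m$, and an integer $k\in[n]$. Define
$$
\operatorname{err}(x)=\frac{\|Ax-b\|_1}{\|b\|_1},\qquad \operatorname{opt}_k=\min\{\operatorname{err}(x):x\ge0,\ \|x\|_0\le k\}.
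$$
An algorithm may use $N=Lk$ columns. We ask how small it can make the error in polynomial time.

**Definition 1 (Solvable instance).** An instance is *$k$-solvable* if $A\ge0$, $b\ge0$ and $\operatorname{opt}_k=0$.

The conjecture of [1] concerns $k$-solvable instances. For signed matrices we use the following quantity.

**Definition 2 (Cancellation).** For $x\ge0$, let $\operatorname{can}(x)=\sum_jx_j\|A_j\|_1-\|Ax\|_1$.

Cancellation is always nonnegative, and it is zero when $A\ge0$.

**Definition 3 (Poisson error curve).** For $\lambda\ge0$, let
$$
\psi(\lambda)=\min_{w\in\mathbb R}\ \mathbb E\,|wP_\lambda-1|.
$$
Let $\Psi$ be the largest convex function on $[0,\infty)$ with $\Psi\le\psi$.

## 3 Algorithms

Suppose that $Ax^\star=b$, and that we repeatedly add one of the $k$ terms $x_j^\star A_j$, chosen at random and scaled by $1/\ell$. The fluctuations are largest when each row is served by a single term. In that case, row $i$ receives $b_i/\ell$ with probability $1/k$ and nothing otherwise. We score a partial solution $y$ by its expected error after $s$ more steps of this worst kind:
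$$
\Phi_s(y)=\mathbb E\,\Big\|y+\frac{B_s}{\ell}\,b-b\Big\|_1,\qquad B_s\sim\operatorname{Binomial}(s,1/k).
$$
This score does not depend on $x^\star$, so it can be minimized greedily.

> **Algorithm 1: Binomial Greedy**
>
> **Input:** $A$, $b$, $k$ and a budget $N\ge1$.
>
> For each $\ell\in\{\lfloor N/k\rfloor+1,\ \lfloor N/k\rfloor+2\}$:
> 1. Set $x=0$.
> 2. For $s=N-1,\dots,0$, choose $j\in[n]$ and $\theta\ge0$ minimizing $\Phi_s(Ax+\theta A_j)$, and add $\theta$ to $x_j$.
>
> **Output:** whichever of the two vectors $x$ has smaller error.

The algorithm of [1] is also greedy, with an exponential potential and a lower bound on the step $\theta$. Binomial potentials appear in boosting by majority [11]. Deriving a greedy rule from the random rounding of an unknown optimum is Young's oblivious rounding [12].

### 3.1 The Poisson error curve

**Lemma 1.**

(a) The function $\psi$ is continuous and nonincreasing, and $\psi(0)=1$.

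(b) For $\lambda>0$, the minimum defining $\psi(\lambda)$ is attained at $w=1/\ell$ for some $\ell\in\{\lfloor\lambda\rfloor+1,\lfloor\lambda\rfloor+2\}$.

(c) For every integer $\lambda\ge1$, we have $\psi(\lambda)\le\sqrt{2/(\pi\lambda)}$.

(d) For every $\lambda\ge0$, we have $\psi(\lambda)\ge\Psi(\lambda)\ge\sqrt{2/(\pi(\lambda+7/4))}$.

For example, $\psi(1)=3/e-1/2\approx0.604$ and $\psi(2)=6/e^2-1/3\approx0.479$.

### 3.2 On the hardness of sparse $\ell_1$ approximation

A single family of instances is hard at all sparsity levels at once.

**Theorem 1.** *Fix $\delta>0$. Given $A\in\{0,1\}^{m\times n}$ and $k$, with $b=\mathbf 1$, it is NP-hard to distinguish the following cases.*

- *Yes: $Ax^\star=b$ for some $0/1$ vector $x^\star$ with $k$ ones.*
- *No: every $x\in\mathbb R^n$ satisfies $\operatorname{err}(x)\ge\Psi(\|x\|_0/k)-\delta$.*

*Sketch of proof:* We reduce from Label Cover. The rows fall into blocks. In the No case, a random entry of $Ax$ in a typical block is a sum of independent variables that are rarely nonzero. Such a sum is close to a compound Poisson variable. Conditioning on the number of jumps shows that unequal or negative weights give no advantage.

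The obstruction remains when $\epsilon$ decreases with the dimension.

**Theorem 2.** *Fix $\gamma\in(0,1)$, and let $\epsilon=\epsilon(n)$ be computable in polynomial time with $2^{-(\log n)^{1-\gamma}}\le\epsilon\le1/2$ for large $n$. Suppose that a polynomial-time algorithm finds, on every $k$-solvable instance with $n$ columns, an $x\in\mathbb R^n$ with*
$$
\operatorname{err}(x)\le\epsilon\qquad\text{and}\qquad\|x\|_0\le\Big(\frac{2}{\pi\epsilon^2}-2\Big)k .
$$
*Then every problem in NP has a bounded-error randomized algorithm running in quasi-polynomial time.*

### 3.3 An optimal greedy approximation

**Theorem 3.** *Let $A$ and $b$ have arbitrary signs. Algorithm 1 returns an $N$-sparse $x\ge0$ such that, for every $k$-sparse $x^\star\ge0$,*
$$
\|Ax-b\|_1\le\|Ax^\star-b\|_1+\operatorname{can}(x^\star)+\psi(N/k)\,\|b\|_1 .
$$
*In particular, $\operatorname{err}(x)\le\operatorname{opt}_k+\psi(N/k)$ when $A\ge0$.*

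The guarantee in [1] requires an entrywise condition $Ax^\star\le(1+\epsilon_0)b$. Theorem 3 needs no such condition.

**Computational complexity.** For each $j$, the line search is a weighted median of at most $mN$ numbers. Algorithm 1 therefore uses $O(mnN^2)$ arithmetic operations. All numbers have polynomial bit length (Appendix D).

Together, Theorems 1 and 3 prove the conjecture.

**Corollary 1.** *Fix $\epsilon\in(0,1/2]$, and consider polynomial-time algorithms on $k$-solvable instances.*

*(a) Error $\epsilon$ can be reached deterministically with $\lceil2/(\pi\epsilon^2)\rceil k$ columns.*

*(b) Error $\epsilon$ cannot be reached deterministically with $(2/(\pi\epsilon^2)-2)k$ columns, unless P = NP.*

*(c) Fix $L\ge1$ and $\delta>0$. A randomized algorithm with $\mathbb E\|x\|_0\le Lk$ can reach expected error $\Psi(L)+\delta$. It cannot reach $\Psi(L)-\delta$, unless NP = RP.*

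### 3.4 When columns cancel

The cancellation term in Theorem 3 does not vanish as the budget grows. No constant-factor increase of the budget lets an efficient algorithm reduce it.

**Theorem 4.** *Fix a rational $c\in(0,1]$, and fix $L\ge1$ and $\delta>0$. Given a signed matrix $A$, a vector $b$ with $\|b\|_1=1$, and $k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$-sparse $x^\star\ge0$ has $Ax^\star=b$ and $\operatorname{can}(x^\star)\le c$.*
- *No: every $Lk$-sparse $x\ge0$ has $\|Ax-b\|_1\ge c-\delta$.*

### 3.5 Sample complexity analysis

Now let $f_1,\dots,f_n$ be probability densities that we can evaluate, and let $X_1,\dots,X_T$ be independent samples from an unknown density $p$. For nonnegative integrable functions, write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For probability densities, $H^2\le2$ and $\|p-q\|_1\le2H(p,q)$.

Since $\Phi_s$ requires the target, we use a different algorithm. It runs exponential weights [14] on scaled dictionary elements, with clipped likelihood ratios as gains. Clipping penalizes any scaled element that is much larger than the current estimate. This makes it safe to sparsify the estimate by sampling.

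> **Algorithm 2: Clipped Exponential Weights**
>
> **Input:** $f_1,\dots,f_n$, samples $X_1,\dots,X_T$, $k$ and a budget $N$.
>
> 1. An *atom* is a pair $a=(j,w_a)$ with $j\in[n]$ and $w_a\in\{0,\frac1T,\dots,1\}$. Put $g_a=w_af_j$.
> 2. Let $M=n(T+1)$ and $\zeta=\sqrt{k\ln M/T}$. Let $q_1$ be uniform on the $M$ atoms.
> 3. For $t=1,\dots,T$, with the convention $0/0=0$, set
> $$u_t=k\sum_aq_t(a)g_a,\qquad G_t(a)=\min\Big\{\frac{g_a(X_t)}{u_t(X_t)},3\Big\}-w_a,\qquad q_{t+1}(a)\propto q_t(a)e^{\zeta G_t(a)}.$$
> 4. Choose $t\in[T]$ uniformly. Draw $a_1,\dots,a_N$ independently from $q_t$, and set $\widehat u=\frac kN\sum_ig_{a_i}$.
>
> **Output:** $\widehat p=\widehat u/\int\widehat u$, or $f_1$ if $\widehat u=0$.

**Theorem 5.** *Let $\eta$ be the minimum of $H^2(p,\cdot)$ over mixtures of at most $k$ dictionary elements. Algorithm 2 returns a mixture of at most $N$ elements with*
$$
\mathbb E\,H^2(p,\widehat p)\le C\left(\eta+\frac kN+\sqrt{\frac{k\ln(n(T+1))}{T}}\right),
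$$
*where $C$ is an absolute constant.*

When $\eta=0$, expected $\ell_1$ error $\epsilon$ is reached with $N=O(k/\epsilon^2)$ and $T=O(k\epsilon^{-4}\log(n/\epsilon))$. The order of $N$ is optimal for polynomial-time learners unless NP = RP. This follows from Corollary 1(c), because we can generate samples from a known target $b$ ourselves.

For $\eta=0$ and a dense output, a comparable statistical rate follows from the analysis of Soft-Bayes [15]. Bounded transforms of likelihood ratios also underlie $\rho$-estimation [16]. Theorem 5 obtains that rate together with robustness and the optimal order of sparsity.

## 4 Application to Gaussian mixtures

The main application in [1] is to mixtures of $k$ axis-aligned Gaussians in $\mathbb R^d$, with no separation assumption. That algorithm outputs $O(k/\epsilon^3)$ components, and its time and sample complexity are both $O(\epsilon^{-3}(kd/\epsilon^3)^d)$. We reduce the number of components and remove the exponential dependence of the sample size on $d$.

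**Corollary 2.** *Let $\epsilon\in(0,1/2]$. From $O(kd\,\epsilon^{-4}\log(kd/\epsilon))$ samples of a mixture of $k$ axis-aligned Gaussians in $\mathbb R^d$, one can compute a mixture of $O(k/\epsilon^2)$ axis-aligned Gaussians with expected $\ell_1$ error at most $\epsilon$. The algorithm uses $(kd/\epsilon)^{O(d)}$ arithmetic operations and density evaluations.*

Selecting among all candidate mixtures gives exactly $k$ components, but takes time exponential in $k$ [17, 18]. For $d=1$, the special structure of Gaussians allows far fewer components than our bound for general dictionaries [19].

## 5 Conclusion and Future Work

We determined the factor by which an efficient algorithm must exceed the optimal sparsity of a nonnegative linear system. It is $2/(\pi\epsilon^2)$, up to an additive constant of at most two. Two questions remain. When the budget must hold on every run, the optimal error lies between $\Psi(L)$ and $\psi(L)$, and we have not located it within this gap. We also do not know whether a polynomial-time learner can reduce the factor $\epsilon^{-4}$ in the sample size to $\epsilon^{-2}$.

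## A Proof of Lemma 1

We use the identity $\mathbb E[P_\lambda h(P_\lambda)]=\lambda\,\mathbb E\,h(P_\lambda+1)$ and Stirling's bounds
$$
1\le\frac{\ell!}{\sqrt{2\pi\ell}\,(\ell/e)^\ell}\le e^{1/(12\ell)}.
$$
For an integer $\ell\ge1$, let $\mu_\ell$ be the median of the Gamma distribution with shape $\ell$ and scale 1. The probability $\mathbb P\{P_\lambda\le\ell-1\}$ decreases in $\lambda$ and equals $1/2$ at $\lambda=\mu_\ell$. Chen and Rubin [20] proved that $\ell-1/3<\mu_\ell<\ell$.

**Part (b).** Let $\ell$ be the least positive integer with $\mu_\ell\ge\lambda$. Then $\lambda<\ell<\lambda+4/3$, so $\ell$ is one of the two stated values. Moreover,
$$
\mathbb P\{P_\lambda\le\ell-2\}\le\tfrac12\le\mathbb P\{P_\lambda\le\ell-1\}.
$$
At $w=1/\ell$, the convex function $w\mapsto\mathbb E|wP_\lambda-1|$ has left derivative $\lambda(1-2\mathbb P\{P_\lambda\le\ell-1\})\le0$. Its right derivative is $\lambda(1-2\mathbb P\{P_\lambda\le\ell-2\})\ge0$. Hence $1/\ell$ is a minimizer.

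**Part (a).** Clearly $\psi(0)=1$. By (b), on any bounded interval $\psi$ is a minimum of finitely many continuous functions. For $\lambda<\lambda'$, obtain $P_\lambda$ by thinning $P_{\lambda'}$, so that $\mathbb E[P_\lambda\mid P_{\lambda'}]=(\lambda/\lambda')P_{\lambda'}$. Jensen's inequality then gives $\psi(\lambda)\ge\psi(\lambda')$.

**Part (c).** For an integer $\lambda$, we have $\mathbb E(\lambda-P_\lambda)_+=\lambda\,\mathbb P\{P_\lambda=\lambda\}$. Therefore
$$
\psi(\lambda)\le\mathbb E|P_\lambda/\lambda-1|=2e^{-\lambda}\lambda^\lambda/\lambda!\le\sqrt{2/(\pi\lambda)}.
$$

**Part (d).** Fix $\ell\ge1$ and let $P=P_{\mu_\ell}$. Set $h(i)=1$ for $i\le\ell$ and $h(i)=-1$ otherwise. Then $\mathbb E[Ph(P)]=\mu_\ell\,\mathbb Eh(P+1)=0$. For every real $w$,
$$
\mathbb E|1-wP|\ge\mathbb E[h(P)(1-wP)]=\mathbb Eh(P)=2\,\mathbb P\{P=\ell\}.
$$
The function $z^\ell e^{-z}$ increases on $[0,\ell]$, and $\ln(1-t)+t\ge-\frac34t^2$ for $0\le t\le\frac13$. Taking $t=1/(3\ell)$ gives $\mu_\ell^\ell e^{-\mu_\ell}\ge(\ell/e)^\ell e^{-1/(12\ell)}$. Hence
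$$
\psi(\mu_\ell)\ge\sqrt{\frac{2}{\pi\ell e^{1/(3\ell)}}}\ge\sqrt{\frac{2}{\pi(\ell+5/12)}},
$$
where we used $\ell(e^{1/(3\ell)}-1)\le e^{1/3}-1<5/12$.

Given $\lambda\ge0$, take $\ell=\lceil\lambda+1/3\rceil$. Then $\mu_\ell>\lambda$ and $\ell+5/12<\lambda+7/4$. Monotonicity gives the stated lower bound for $\psi(\lambda)$. That bound is a convex function of $\lambda$, so it also bounds $\Psi$ from below. ∎

## B Proof of Theorem 1

**Label Cover.** An instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$, label sets $\Sigma$ for $\mathcal U$ and $\Gamma$ for $\mathcal V$, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge. Labels $\sigma_u$ and $\beta_v$ satisfy the edge $uv$ if $\pi_{uv}(\sigma_u)=\beta_v$. The value $\operatorname{val}$ is the largest fraction of edges that one labeling satisfies.

We use the following consequence of the PCP theorem and parallel repetition ([21] and [8, Section 2]). There is a constant $c_0>0$ such that, for every $r\ge1$, a 3SAT formula of size $s$ can be mapped in time $s^{O(r)}$ to an instance with these properties:

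- The graph is simple. Vertices of $\mathcal U$ have degree $3^r$, and vertices of $\mathcal V$ have degree $D=5^r$.
- $|\Sigma|=7^r$ and $|\Gamma|=2^r$.
- If the formula is satisfiable, then $\operatorname{val}=1$. Otherwise, $\operatorname{val}\le2^{-c_0r}$.

Write $\mathcal N(v)$ for the neighbors of $v$, and $u\sim v$ for a uniformly random neighbor. Choosing $v$ uniformly and then $u\sim v$ gives a uniform edge and a uniform $u$.

**The system.** Let $k=|\mathcal U|$. Columns are indexed by pairs $(u,\sigma)\in\mathcal U\times\Sigma$. Rows are indexed by pairs $(v,g)$, where $g:\Gamma\to\mathcal N(v)$ is any function. The entry is 1 if $u\in\mathcal N(v)$ and $g(\pi_{uv}(\sigma))=u$, and it is 0 otherwise. For a real vector $x$, we then have
$$
(Ax)_{v,g}=\sum_{\beta\in\Gamma}X_v(\beta,g(\beta)),\qquad\text{where}\quad X_v(\beta,u)=\sum_{\sigma:\ \pi_{uv}(\sigma)=\beta}x_{u,\sigma}. \tag{1}
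$$

**Yes case.** Let $x^\star$ indicate the labels $\sigma_u$ of a satisfying labeling. Then $X_v(\beta,u)=\mathbf 1\{\beta=\beta_v\}$ for every $u\in\mathcal N(v)$. By (1), $Ax^\star=\mathbf 1$.

**No case.** Fix a real vector $x$ and put $L=\|x\|_0/k$. Define
$$
\mathcal S_u=\{\sigma:x_{u,\sigma}\ne0\},\qquad\lambda_v=\mathbb E_{u\sim v}|\mathcal S_u|,\qquad\tau_v=\max_\beta\ \mathbb P_{u\sim v}\{\beta\in\pi_{uv}(\mathcal S_u)\}.
$$
Note that $\mathbb E_v\lambda_v=L$.

**Lemma 2.** $\mathbb E_v\tau_v\le\sqrt{L\cdot\operatorname{val}}$.

*Proof.* Give $v$ a label $\beta_v$ attaining $\tau_v$. Give $u$ a uniformly random label from $\mathcal S_u$, or any label if $\mathcal S_u$ is empty. For a uniform edge, let $I$ indicate that $\beta_v\in\pi_{uv}(\mathcal S_u)$. Then $\operatorname{val}\ge\mathbb E[I/|\mathcal S_u|]$, with $0/0=0$. By Cauchy–Schwarz,
$$
(\mathbb E_v\tau_v)^2=(\mathbb EI)^2\le\mathbb E[I/|\mathcal S_u|]\cdot\mathbb E|\mathcal S_u|\le\operatorname{val}\cdot L.\qquad∎
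$$

The next lemma handles weights of any size and sign.

**Lemma 3.** *Let $Y_\beta$ be finitely many independent, integrable real random variables, and let $p_\beta=\mathbb P\{Y_\beta\ne0\}$. If $\max_\beta p_\beta\le\tau$ and $\sum_\beta p_\beta\le\lambda$, then*
$$
\mathbb E\Big|\sum_\beta Y_\beta-1\Big|\ge\psi(\lambda)-8\tau(1+\lambda).
$$

*Proof.* Let $Z=\sum_\beta Y_\beta$ and $\Delta=\mathbb E|Z-1|$. Since $\psi\le1$, we may assume $\Delta<1$ and $\tau\le1/4$. Discard the indices with $p_\beta=0$. At least one index remains, because $\Delta<1$.

*Step 1: the weights are bounded.* Split the indices greedily into groups, each with total $p_\beta$ at most $1/2$. Every group but the last has total above $1/4$, so there are at most $4\lambda+1$ groups.

The sum $Z_{\mathcal G}$ over a group $\mathcal G$ is zero with probability at least $1/2$. Thus 0 is a median of $Z_{\mathcal G}$, and $\mathbb E|Z_{\mathcal G}-z|\ge\mathbb E|Z_{\mathcal G}|$ for every real $z$. Conditioning on the other groups gives $\Delta\ge\mathbb E|Z_{\mathcal G}|$. Keeping only the outcomes with exactly one nonzero term,
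$$
\Delta\ge\sum_{\beta\in\mathcal G}\mathbb E|Y_\beta|\prod_{\beta'\in\mathcal G\setminus\{\beta\}}(1-p_{\beta'})\ge\frac12\sum_{\beta\in\mathcal G}\mathbb E|Y_\beta|.
$$
Summing over the groups yields $\sum_\beta\mathbb E|Y_\beta|\le8\lambda+2$.

*Step 2: Poisson coupling.* We couple as in Le Cam's approximation [22]. Let $N_\beta$ be Poisson with mean $p_\beta$. Since $\mathbb P\{N_\beta\ge1\}\le p_\beta$, there is a Bernoulli variable $I_\beta$ with mean $p_\beta$ that equals 1 whenever $N_\beta\ge1$. The two means agree, so
$$
\mathbb E|N_\beta-I_\beta|=2\,\mathbb E(I_\beta-N_\beta)_+=2(p_\beta-1+e^{-p_\beta})\le p_\beta^2.
$$
Take these pairs to be independent across $\beta$. Independently of them, let $W_{\beta,1},W_{\beta,2},\dots$ be independent copies of $Y_\beta$ conditioned on $Y_\beta\ne0$. We may realize $Y_\beta$ as $I_\beta W_{\beta,1}$. For $Z'=\sum_\beta\sum_{i\le N_\beta}W_{\beta,i}$, Step 1 gives
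$$
\mathbb E|Z-Z'|\le\sum_\beta p_\beta^2\,\mathbb E|W_{\beta,1}|=\sum_\beta p_\beta\,\mathbb E|Y_\beta|\le8\tau(1+\lambda).
$$

*Step 3: equal weights are best.* The total $K=\sum_\beta N_\beta$ is Poisson with mean $\lambda'=\sum_\beta p_\beta\le\lambda$. Since $\mathbb E[N_\beta\mid K]=Kp_\beta/\lambda'$, we have $\mathbb E[Z'\mid K]=wK$ for a real constant $w$. By Jensen's inequality,
$$
\mathbb E|Z'-1|\ge\mathbb E|wK-1|\ge\psi(\lambda')\ge\psi(\lambda).
$$
Combining this with Step 2 proves the lemma. ∎

For fixed $v$ and uniform $g$, the terms $Y_\beta=X_v(\beta,g(\beta))$ in (1) are independent. They satisfy the hypotheses of Lemma 3 with $\tau_v$ and $\lambda_v$. Since $\psi\le1$ and errors are nonnegative, the loss in that lemma can be replaced by
$$
\min\{1,\ 8\tau_v(1+\lambda_v)\}\le\sqrt{8\tau_v(1+\lambda_v)}.
$$
Every $v$ has the same number of rows. We average over $v$, and apply Jensen's inequality to $\Psi\le\psi$, then Cauchy–Schwarz and Lemma 2:
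$$
\operatorname{err}(x)\ge\Psi(L)-\sqrt{8(1+L)\,\mathbb E_v\tau_v}\ge\Psi(L)-3(1+L)\operatorname{val}^{1/4}. \tag{2}
$$

By Lemma 1(c), there is an integer $L_0$ with $\psi(L_0)\le\delta$. Choose a constant $r$ with $3(1+L_0)2^{-c_0r/4}\le\delta$. For $L\le L_0$, inequality (2) gives the claim. For $L>L_0$, the claim holds because $\Psi(L)\le\delta$. The matrix has $|\mathcal V|D^{|\Gamma|}$ rows, so the reduction takes polynomial time. ∎

## C Proof of Theorem 2

First we record a consequence of Lemma 1(d). If $0\le L\le2/(\pi\epsilon^2)-2$, then
$$
\Psi(L)\ge\frac{\epsilon}{\sqrt{1-\pi\epsilon^2/8}}\ge\epsilon+\frac{\epsilon^3}{6}. \tag{3}
$$

Use the construction of Appendix B with $r=\lceil(\log s)^{1/\gamma}\rceil$. It now has too many rows, so we subsample them by the empirical method of [23].

**Subsampling.** Identify each $\mathcal N(v)$ with $[D]$. Let $\mathcal F$ be the space of functions on $[D]^\Gamma$ of the form $F(g)=\sum_\beta X(\beta,g(\beta))$, with norm $\|F\|=\mathbb E_g|F(g)|$. It contains the constants and has dimension at most $Q=D|\Gamma|=10^r$. Each $F\in\mathcal F$ satisfies
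$$
F=\mathbb EF+\sum_\beta\big(\mathbb E[F\mid g(\beta)]-\mathbb EF\big),\qquad\big|\mathbb E[F\mid g(\beta)]\big|\le D\|F\|.
$$
Hence $\max_g|F(g)|\le3Q\|F\|$.

Let $\xi=2^{-r}$, and draw $g_1,\dots,g_R$ uniformly and independently. The unit sphere of $\mathcal F$ has a $\xi/(6Q)$-net of size at most $(18Q/\xi)^Q$. By Hoeffding's inequality, a fixed net point has $\frac1R\sum_i|F(g_i)|\ge1-\xi/2$, except with probability $\exp(-R\xi^2/(18Q^2))$. For some $R=2^{O(r)}$, this holds for the whole net with probability at least $0.9$. Every unit vector is within $\xi/2$ of a net point in the maximum norm. On this event, therefore,
$$
\frac1R\sum_i|F(g_i)|\ge(1-\xi)\|F\|\qquad\text{for all }F\in\mathcal F. \tag{4}
$$

**The reduction.** Keep only the rows $(v,g_i)$. This system can be written down in time $s^{O(r)}$, which is quasi-polynomial. In the Yes case it is always $k$-solvable.

In the No case, apply (4) to $g\mapsto(Ax)_{v,g}-1$ for each $v$. By (2) and (3), every $x$ with $\|x\|_0\le(2/(\pi\epsilon^2)-2)k$ has error at least
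$$
\epsilon+\epsilon^3/6-3\epsilon^{-2}2^{-c_0r/4}-2^{-r}.
$$
We have $\log n=O(r\log s)=O(r^{1+\gamma})$, so $\log(1/\epsilon)=O(r^{1-\gamma^2})=o(r)$. For large $s$, the displayed quantity exceeds $\epsilon$. Running the assumed algorithm for its allotted time and checking its output thus decides 3SAT with bounded error. ∎

## D Proof of Theorem 3 and Corollary 1

The following inequality has Hlawka's inequality as its case $k=2$. A similar superadditivity step is used for the exponential potential in [1]. Greedy progress in $\ell_1$ under small cancellation also underlies [13].

**Lemma 4.** *For $z,v_1,\dots,v_k\in\mathbb R^m$ and $v=\sum_jv_j$,*
$$
\sum_j\big(\|z+v_j\|_1-\|z\|_1\big)\le\|z+v\|_1-\|z\|_1+\sum_j\|v_j\|_1-\|v\|_1 .
$$

*Proof.* It suffices to treat $m=1$. The function $h(t)=|z+t|-|z|$ is convex and 1-Lipschitz, with $h(0)=0$. Let $V_+$ and $V_-$ be the sums of the positive and negative parts of the $v_j$, so that $v=V_+-V_-$.

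If $v_j>0$, convexity gives $h(v_j)\le(v_j/V_+)h(V_+)$. Otherwise, $h(v_j)\le|v_j|$. Thus
$$
\sum_jh(v_j)\le h(V_+)+V_-\le h(v)+2V_-.
$$
By symmetry, the same bound holds with $2V_+$ in place of $2V_-$. Finally, $2\min\{V_+,V_-\}=\sum_j|v_j|-|v|$. ∎

**Proof of Theorem 3.** Let $L=N/k$. Consider the run in which $\ell$ is the value given by Lemma 1(b) for $\lambda=L$. Let $\mathcal S$ be a set of exactly $k$ indices containing the support of $x^\star$, and put $R=\|Ax^\star-b\|_1+\operatorname{can}(x^\star)$.

Fix any $y$. Apply Lemma 4 with $z=y+(B_s/\ell-1)b$ and $v_j=x_j^\star A_j/\ell$ for $j\in\mathcal S$. Replace $Ax^\star$ by $b$ using the triangle inequality, and take expectations. This gives
$$
\sum_{j\in\mathcal S}\big[\Phi_s(y+x_j^\star A_j/\ell)-\Phi_s(y)\big]\le\Phi_s(y+b/\ell)-\Phi_s(y)+\frac R\ell .
$$
A minimum is at most an average, so
$$
\min_{j,\ \theta\ge0}\Phi_s(y+\theta A_j)\le\Big(1-\frac1k\Big)\Phi_s(y)+\frac1k\Phi_s\Big(y+\frac b\ell\Big)+\frac R{k\ell}=\Phi_{s+1}(y)+\frac R{k\ell}. \tag{5}
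$$
Chain (5) over the $N$ steps. Since $\ell>L$, the final vector satisfies
$$
\|Ax-b\|_1=\Phi_0(Ax)\le\Phi_N(0)+\frac L\ell R\le\|b\|_1\,\mathbb E|B_N/\ell-1|+R .
$$

It remains to compare $B_N$ with $P_L$. At every integer, a convex function lies on or above the line through its values at 0 and 1. Replacing a Bernoulli variable by a Poisson variable with the same mean therefore cannot decrease the expectation of a convex function. Replacing the $N$ summands of $B_N$ one at a time gives
$$
\mathbb E|B_N/\ell-1|\le\mathbb E|P_L/\ell-1|=\psi(L).\qquad∎
$$

**Bit length.** Scale $A$ and $b$ to have integer entries. With $y=Ax$, an optimal $\theta$ is either 0 or a breakpoint $((1-t/\ell)b_i-y_i)/A_{ij}$ with $0\le t\le s$. Starting from $\ell$, each step multiplies the common denominator of $x$ and $y$ by at most one entry of $A$. The magnitude of $y$ is bounded by (5) with $x^\star=0$. All numbers thus have length polynomial in $N$ and the input size.

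**Proof of Corollary 1.** Part (a) follows from Theorem 3 and Lemma 1(c). Part (b) follows from (3) and Theorem 1 with $\delta=\epsilon^3/7$.

For the upper bound in (c), we use the definition of $\Psi$ and the continuity of $\psi$. They give rational $L_1,L_2\ge0$ and a dyadic $\alpha\in[0,1]$ with
$$
\alpha L_1+(1-\alpha)L_2\le L,\qquad\alpha\psi(L_1)+(1-\alpha)\psi(L_2)\le\Psi(L)+\delta/2.
$$
Run Algorithm 1 with budget $\lfloor L_1k\rfloor$ with probability $\alpha$, and with budget $\lfloor L_2k\rfloor$ otherwise. A zero budget returns $x=0$. By continuity, the expected error is at most $\Psi(L)+\delta$ once $k$ exceeds a constant. For smaller $k$, enumerate all supports of size $k$ and solve a linear program on each.

For the lower bound, note that $\Psi$ is convex, nonincreasing and tends to zero. It is also continuous, since $e^{-\lambda}\le\Psi(\lambda)\le1$. Suppose an algorithm reaches expected error $\Psi(L)-\delta$, and run it on the instances of Theorem 1 with parameter $\delta/3$. Let $W=\Psi(\|x\|_0/k)-\operatorname{err}(x)$, so that $W\le1$.

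In the Yes case, Jensen's inequality gives $\mathbb EW\ge\delta$. Hence $W\ge2\delta/3$ with probability at least $\delta/3$. In the No case, $W\le\delta/3$ always. A finite table gives $\Psi$ to accuracy $\delta/10$, so repetition distinguishes the cases with one-sided error. ∎

## E Proof of Theorem 4

We use the Label Cover instance, the columns and the notation of Appendix B, with two kinds of rows.

- For each $u$, a row computes $\frac1k\sum_\sigma x_{u,\sigma}$ and has target $\frac1k$.
- For each $v$, each $\beta\in\Gamma$ and each ordered pair $u,u'\in\mathcal N(v)$, a row computes $\frac{c}{2|\mathcal V|D^2}\big(X_v(\beta,u)-X_v(\beta,u')\big)$ and has target 0.

Thus $\|b\|_1=1$.

**Yes case.** The indicator $x^\star$ of a satisfying labeling solves the system. Cancellation occurs only in the rows $(v,\beta_v,u,u')$ with $u\ne u'$. Each of these contains two opposite terms of size $c/(2|\mathcal V|D^2)$. Hence $\operatorname{can}(x^\star)\le c$.

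**No case.** Let $x\ge0$ be $Lk$-sparse, and put $\nu_v=\mathbb E_{u\sim v}\sum_\sigma x_{u,\sigma}$. By Jensen's inequality, the rows of the first kind contribute error at least $\mathbb E_v|1-\nu_v|$.

Fix $v$ and $\beta$, and let $Y,Y'$ be independent copies of $X_v(\beta,u)$ with $u\sim v$. They are nonnegative, and each is zero with probability at least $1-\tau_v$. Therefore
$$
\mathbb E|Y-Y'|\ge\mathbb E[Y\mathbf 1\{Y'=0\}]+\mathbb E[Y'\mathbf 1\{Y=0\}]\ge2(1-\tau_v)\,\mathbb EY.
$$
Summed over $\beta$, the means $\mathbb EY$ add up to $\nu_v$. Also, $|1-\nu|+a\nu\ge a$ for all $a\in[0,1]$ and $\nu\ge0$. With Lemma 2, we obtain
$$
\|Ax-b\|_1\ge\mathbb E_v\big[|1-\nu_v|+c(1-\tau_v)\nu_v\big]\ge c\,(1-\mathbb E_v\tau_v)\ge c-\sqrt{L\cdot\operatorname{val}}.
$$
A large enough constant $r$ makes the last term at most $\delta$. ∎

## F Proof of Theorem 5

**Lemma 5.** *Let $p,p^\star,u\ge0$ be numbers, with $p^\star=0$ if $u=0$. Then*
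$$
p\min\{p^\star/u,3\}-p^\star-p+u\ \ge\ \tfrac12(\sqrt p-\sqrt u)^2-3(\sqrt p-\sqrt{p^\star})^2 .
$$

*Proof.* If $u=0$, the claim reads $-p\ge-\frac52p$. Otherwise, scale so that $u=1$, and write $p^\star=\alpha^2$ and $p=\beta^2$ with $\alpha,\beta\ge0$.

Suppose that $\alpha^2>3$. The left side is $2\beta^2-\alpha^2+1$. Since $\alpha^2\le\frac32\beta^2+3(\alpha-\beta)^2$, it is at least $\frac12\beta^2+1-3(\alpha-\beta)^2$, which suffices.

Suppose instead that $\alpha^2\le3$. The left side is $(\alpha^2-1)(\beta^2-1)$. Let $y=|\alpha-1|\le1$ and $z=|\beta-1|$.

- If $(\alpha-1)(\beta-1)\ge0$, the left side is at least $yz\ge\frac12z^2-\frac12(\alpha-\beta)^2$.
- If $\alpha>1>\beta$, it is at least $-6yz\ge-2(y+z)^2$.
- If $\alpha<1<\beta$, it is at least $-2yz(2+z)\ge-2(y+z)^2$.

In the last two cases $y+z=|\alpha-\beta|$, and $-2(y+z)^2\ge\frac12z^2-3(y+z)^2$. ∎

Since $H^2(p,\widehat p)\le2$, we may assume $\zeta\le1/8$ and $N\ge k$. We will use the pointwise bound
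$$
u\le2p+2(\sqrt u-\sqrt p)^2. \tag{6}
$$

**The comparator.** Take a $k$-component mixture attaining $\eta$, and round its weights down to multiples of $1/T$. The result is $p^\star=\sum_{i=1}^kg_{a_i^\star}$ for some atoms $a_i^\star$. Rounding changes the mixture by at most $k/T$ in $\ell_1$, hence by at most $k/T$ in $H^2$. Therefore
$$
H^2(p,p^\star)\le2\eta+2k/T\le2\eta+2\zeta.
$$
Every $q_t$ has full support, so $p^\star$ vanishes wherever $u_t$ does.

**Upper bound on the regret.** We have $|\zeta G_t(a)|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Telescoping the logarithm of the total weight gives, for every atom $a$,
$$
\sum_tG_t(a)-\sum_t\mathbb E_{q_t}G_t\le\frac{\ln M}{\zeta}+\zeta\sum_t\mathbb E_{q_t}G_t^2 .
$$
Also $G_t(a)^2\le3g_a(X_t)/u_t(X_t)+w_a$. By (6), this implies
$$
k\,\mathbb E_{q_t}G_t^2\le3+\int u_t\le5+2H^2(p,u_t).
$$
Let $R_t=\sum_{i=1}^kG_t(a_i^\star)-k\,\mathbb E_{q_t}G_t$. Summing over the $k$ comparator atoms,
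$$
\frac1T\sum_tR_t\le6\zeta+\frac{2\zeta}T\sum_tH^2(p,u_t). \tag{7}
$$

**Lower bound on the regret.** Define the clipped fraction
$$
e_t=1-k\sum_aq_t(a)\min\{g_a/u_t,3\},
$$
a function with values in $[0,1]$. The sample $X_t$ is independent of $q_t$, and $\sum_i\min\{g_{a_i^\star}/u_t,3\}\ge\min\{p^\star/u_t,3\}$. By Lemma 5,
$$
\begin{aligned}
\mathbb E[R_t\mid q_t]&\ge\int\big(p\min\{p^\star/u_t,3\}-p^\star-p+u_t\big)+\int pe_t\\
&\ge\tfrac12H^2(p,u_t)-3H^2(p,p^\star)+\int pe_t .
\end{aligned}
$$
Let $\bar H=\frac1T\sum_t\mathbb EH^2(p,u_t)$ and $\bar e=\frac1T\sum_t\mathbb E\int pe_t$. Combining the last display with (7) and $\zeta\le1/8$ gives
$$
\tfrac14\bar H+\bar e\le3H^2(p,p^\star)+6\zeta\le6\eta+12\zeta. \tag{8}
$$

**Sparsification.** Condition on $t$ and $q_t$, and drop the subscript. Where $u=0$, we also have $\widehat u=0$. At any other point, write $\widehat u=\widehat u_1+\widehat u_2$ with
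$$
\widehat u_1=\frac kN\sum_i\min\{g_{a_i},3u\}.
$$
The two parts are nonnegative, with means $m_1=u(1-e)$ and $m_2=ue$. The summands of $\widehat u_1$ are independent and lie in $[0,3ku/N]$, so $\operatorname{Var}\widehat u_1\le(3ku/N)\,m_1$. Hence
$$
\mathbb E(\sqrt{\widehat u_1}-\sqrt{m_1})^2\le\frac{\operatorname{Var}\widehat u_1}{m_1}\le\frac{3ku}N,\qquad\mathbb E(\sqrt{\widehat u_2}-\sqrt{m_2})^2\le2m_2 .
$$
By the reverse triangle inequality in $\mathbb R^2$, the quantity $(\sqrt{\widehat u}-\sqrt u)^2$ is at most the sum of these two squares. Integrate, apply (6) with $e\le1$, and remove the conditioning:
$$
\mathbb EH^2(\widehat u,u_t)\le\frac{3k}N(2+2\bar H)+4\bar e+4\bar H\le\frac{6k}N+10\bar H+4\bar e .
$$
The triangle inequality and (8) now give
$$
\mathbb EH^2(p,\widehat u)\le\frac{12k}N+22\bar H+8\bar e\le\frac{12k}N+88(6\eta+12\zeta).
$$

**Normalization.** The function $\sqrt{\widehat p}$ is a unit vector of $L_2$ closest to $\sqrt{\widehat u}$, and $\sqrt p$ is also a unit vector. Thus $H(\widehat p,\widehat u)\le H(p,\widehat u)$, and $H^2(p,\widehat p)\le4H^2(p,\widehat u)$. ∎

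## G Proof of Corollary 2

As in [1, 17], we build the dictionary from samples. Let $\rho=\epsilon/(4\sqrt d)$, and draw
$$
n_0=\Big\lceil\frac{3k}{\epsilon^2\rho}\ln\frac{2kd}{\epsilon^2}\Big\rceil
$$
samples. The dictionary contains every product Gaussian whose $i$-th factor has mean $X_i$ and standard deviation $|X'_i-X_i|$, for a pair of distinct samples $X,X'$ that may depend on $i$. Its size is at most $n_0^{2d}$.

Consider a true component of weight at least $\epsilon^2/k$, and a coordinate in which it has mean $\mu$ and standard deviation $\sigma$. The standard normal density exceeds $1/6$ on $[-5/4,5/4]$. So one sample falls within $\rho\sigma$ of $\mu$ in this coordinate with probability at least $\epsilon^2\rho/(3k)$, and the same holds for $\mu+\sigma$. By a union bound, all of these at most $2kd$ intervals are hit, except with probability $\epsilon^2$.

On this event, each such factor has a candidate with $|\mu'-\mu|\le\rho\sigma$ and $|\sigma'-\sigma|\le2\rho\sigma$. The two densities $f,f'$ satisfy
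$$
\int\sqrt{ff'}=\sqrt{\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}}\ \exp\Big(-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\Big)\ge1-5\rho^2 .
$$
These integrals multiply across coordinates. Each such component is therefore within $10d\rho^2\le\epsilon^2$ of a dictionary element in $H^2$.

The other components have total weight at most $\epsilon^2$, and we replace them by arbitrary dictionary elements. Joint convexity of $H^2$ gives $\eta\le3\epsilon^2$ on the event above, so $\mathbb E\eta\le5\epsilon^2$.

Now run Algorithm 2 with $N=\lceil k/\epsilon^2\rceil$ on $T=\Theta(kd\,\epsilon^{-4}\log(kd/\epsilon))$ fresh samples. Theorem 5 gives $\mathbb EH^2(p,\widehat p)=O(\epsilon^2)$, and hence $\mathbb E\|p-\widehat p\|_1=O(\epsilon)$. We have $n_0=O(T)$, and the number of operations is polynomial in $n_0^{2d}$ and $T$. Rescaling $\epsilon$ by a constant completes the proof. ∎
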